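# Undecidability of ergodicity and of simultaneous drift conditions for Adaptive Markov Chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that ergodicity of adaptive MCMC is undecidable, even when the sampler and the adaptation rule are fixed and standard. The sampler is a random-walk Metropolis algorithm on $\mathbb Z^d$ with steps of length one or two. Its mean step length is tuned, within a compact interval, towards an acceptance rate $p_*\in(0,1/2)$ by the Robbins–Monro rule with gain $n^{-\kappa}$, $0<\kappa<1$. In a dimension depending only on $p_*$ and $\kappa$, we construct targets $\pi_e(x)\propto 2^{-x_1}$, $e\in\mathbb N$, whose supports are given by one Boolean combination of linear inequalities and congruences in $(e,x)$. All the non-adaptive chains obey one stretched exponential convergence bound. Yet neither the set of $e$ for which the adaptive algorithm is ergodic nor its complement is recursively enumerable. For the same targets, the existence of a simultaneous drift condition, of polynomial or of Foster type, is $\Sigma^0_2$-complete. Even where such a condition holds, the burn-in time has no computable bound.

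## 1 Introduction

The performance of a Markov chain Monte Carlo (MCMC) algorithm depends on tuning parameters whose best values are rarely known in advance. Adaptive algorithms learn them during the run. The resulting process need not converge to the target, although every kernel that it uses does.

The modern theory begins with the Adaptive Metropolis algorithm of Haario *et al.* [15]. Atchadé and Rosenthal [4] and Andrieu and Moulines [1] treated more general rules of stochastic approximation type. Among the most widely used is the rule that lengthens the proposed steps after an acceptance and shortens them after a rejection [2, 4].

Roberts and Rosenthal [23] (RR) showed that diminishing adaptation and containment together imply ergodicity. The first condition can be built into an algorithm, and much of the later work seeks ways to verify the second. Yang [25] used a simultaneous Foster drift condition with further hypotheses. Atchadé and Fort [3], Bai [5], and Bai *et al.* [6] used simultaneous polynomial drift conditions, and Brown and Rosenthal [10] gave quantitative bounds under subgeometric ones. Other criteria are due to Craiu *et al.* [12] and Chotard [11]; see also [17]. Bai [5] proved in addition that containment is necessary for ergodicity when the kernels converge locally uniformly. In that setting, a checkable characterization of containment would settle which algorithms with diminishing adaptation are valid.

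We show that no such characterization exists. We fix a random-walk Metropolis sampler on $\mathbb Z^d$, with $d$ large, and tune it by the acceptance-rate rule with gain $n^{-\kappa}$, $\kappa<1$. The only input is an integer that appears in the linear constraints defining the support of the target. With adaptation turned off, every instance converges faster than any polynomial, with the same constants. With adaptation turned on, no computer program can tell which instances converge. Moreover, every sound criterion with mechanically checkable certificates misses some instance that satisfies a simultaneous polynomial drift condition.

The closest earlier result is Gamarnik's theorem [14] that stability of constrained homogeneous random walks is undecidable. Related results concern products of matrices [9], piecewise affine maps [8] and probabilistic programs [16]. For non-adaptive MCMC, Bhatnagar *et al.* [7] showed that estimating a mixing time is computationally hard, and Matsui Smola [20] showed that finitely many diagnostics cannot certify convergence. These results do not apply here, because our kernels are reversible for a known probability distribution and have a known rate of convergence. Any instability must come from a prescribed adaptation whose increments tend to zero. We know of no earlier undecidability result for adaptive MCMC.

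Three ideas are borrowed. Counter machines are encoded in lattice walks in [14]. Restarting a simulation, so that arbitrary initial configurations do no harm, is a device used in [8]. Łatuszyński *et al.* [18] drive a sampler outwards along a narrow path by changing the weights of two kinds of move, with a rule designed for that purpose. Our targets make the acceptance-rate rule produce this effect by itself, at places selected by a computation.

Section 2 fixes the notation and the algorithm. Section 3 recalls the known criteria and gives a way to build drift functions on trees. Section 4 constructs the targets. Section 5 contains the main results (Theorems 5.1 and 5.2), examples and proofs.

## 2 Terminology

Write $\mathbb N=\{0,1,\dots\}$ and $\|\cdot\|$ for the total variation distance. Let $\pi$ be a probability distribution on a countable set $\mathcal X$, and let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be kernels that leave $\pi$ invariant. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, such that
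$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\Gamma_n}(X_n,\cdot).$$
Each of the following properties is required from every initial point $(x_0,\gamma_0)$.

- *Ergodicity:* $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$.
- *Diminishing adaptation:* $D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.
- *Containment:* for each $\varepsilon>0$, the sequence $M_\varepsilon(X_n,\Gamma_n)$ is bounded in probability, where $M_\varepsilon(x,\gamma)=\inf\{n\ge1:\|P^n_\gamma(x,\cdot)-\pi\|<\varepsilon\}$.

In our results $\mathcal X\subset\mathbb Z^d$ is the support of $\pi$, and $\mathcal Y=[1/3,2/3]$. The kernel $P_\gamma$ chooses a coordinate and a sign uniformly. It proposes a step in that direction, of length 2 with probability $\gamma$ and of length 1 otherwise. It accepts the proposed point $x'$ with probability $1\wedge\pi(x')/\pi(x)$. Thus $D_n\le|\Gamma_{n+1}-\Gamma_n|$.

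Fix $\kappa\in(0,1)$ and $p_*\in(0,1/2)$, for example $\kappa=2/3$ and $p_*=0.234$. The *adaptive scaling Metropolis* (ASM) algorithm uses the rule
$$\Gamma_{n+1}=\Pi\big(\Gamma_n+\eta_n(A_{n+1}-p_*)\big),\qquad \eta_n=(n+1)^{-\kappa},\tag{1}$$
where $A_{n+1}=\mathbf 1(X_{n+1}\ne X_n)$ and $\Pi$ is the projection onto $\mathcal Y$. It has diminishing adaptation, since $D_n\le\eta_n$.

A subset of $\mathbb N^d$ is *semilinear* if it is defined by a Boolean combination of finitely many linear inequalities and congruences with integer coefficients. By Presburger's theorem [13], allowing quantifiers gives the same class of sets.

A set of integers is *recursively enumerable* (r.e.) if some program lists its elements. It is $\Sigma^0_2$ if it has the form $\{e:\exists i\,\forall j\ (e,i,j)\in R\}$ with $R$ decidable. It is $\Sigma^0_2$*-complete* if, in addition, every $\Sigma^0_2$ set is its preimage under a computable map. We use two classical facts [24]: the set of Turing machines that never halt is not r.e., and the set of programs that list only finitely many integers is $\Sigma^0_2$-complete.

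## 3 Simultaneous Drift Conditions

We start from two known results.

**Theorem 3.1** (RR [23]). *Diminishing adaptation and containment imply ergodicity.*

**Theorem 3.2** (Bai [5, Theorem 4.1], for countable $\mathcal X$). *If $\sup_\gamma\|P^n_\gamma(x,\cdot)-\pi\|\to0$ for every $x$, then every ergodic adaptive algorithm satisfies containment.*

We study four properties of the family $\{P_\gamma\}$.

- **S1.** There are $V:\mathcal X\to[1,\infty)$ with $\pi(V)<\infty$ and a finite set $K$ such that, for each $\alpha\in(0,1)$, some constants $c_0>0$ and $B<\infty$ give $P_\gamma V\le V-c_0V^\alpha+B\mathbf 1_K$ for all $\gamma$.
- **S2.** There are $V:\mathcal X\to[0,\infty)$, a finite set $K$ and $B<\infty$ such that $P_\gamma V\le V-1+B\mathbf 1_K$ for all $\gamma$.
- **S3.** Every algorithm with diminishing adaptation satisfies containment.
- **S4.** Every algorithm with diminishing adaptation is ergodic.

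*Remark 3.1.* (S1) asks for the polynomial drift inequality of [3] and [5, Theorem 5.3(iii)] with every exponent. (S2) is the weakest drift inequality considered in [5, 25]. Clearly (S1) implies (S2), and (S3) implies (S4) by Theorem 3.1. Our kernels have bounded jumps, so their small sets are finite, and nothing is lost by taking $K$ finite.

All our drift functions come from one construction, which extends the usual formula for birth and death chains. Let $\mu$ be a positive function on the vertices of a locally finite tree, and put $\mu(zu)=\mu(z)\wedge\mu(u)$ for an edge $zu$. Given edge weights $g\ge1/3$, define
$$\mathcal LV(z)=\frac1{2d\,\mu(z)}\sum_{u\sim z}g(zu)\,\mu(zu)\,\big(V(u)-V(z)\big).\tag{2}$$

Let $\mathcal B$ be a connected set of vertices, and let $z_*\in\mathcal B$. Take $f\ge0$ on $\mathcal B$ with $\sum\mu f<\infty$, and a positive function $\theta$ on the edges. For an edge $b$ of $\mathcal B$, let $F(b)$ be the sum of $\mu(u)f(u)$ over the vertices $u\in\mathcal B$ that $b$ separates from $z_*$. Put
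$$V(z)=\sum_{b\text{ on the path from }z\text{ to }z_*}\frac{\theta(b)F(b)}{\mu(b)}.\tag{3}$$

**Lemma 3.3.** *Let $z\in\mathcal B\setminus\{z_*\}$ have all its neighbours in $\mathcal B$, and let $b$ be the first edge from $z$ towards $z_*$. If*
$$g(b')\theta(b')\le g(b)\theta(b)\quad\text{for every other edge }b'\text{ at }z,\tag{4}$$
*then $\mathcal LV(z)\le-\theta(b)f(z)/(6d)$.*

*Proof.* Since $F(b)=\mu(z)f(z)+\sum_{b'}F(b')$,
$$2d\,\mu(z)\,\mathcal LV(z)=\sum_{b'}g(b')\theta(b')F(b')-g(b)\theta(b)F(b)\le-g(b)\theta(b)\mu(z)f(z).\qquad\square$$

## 4 The construction of the targets

We build a tree in which walking towards the root performs a computation, and then embed the tree in the lattice.

### 4.1 The computation

A *counter machine* is a map $S:\mathbb N^r\to\mathbb N^r$ such that $S(c)-c$ lies in $\{-1,0,1\}^r$ and depends only on which coordinates of $c$ vanish. A register machine takes this form when its control state is stored in additional 0–1 counters, the initial state being represented by zeros.

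By the existence of a universal register machine [22], we can fix $r\ge2$ and $S$ with the following property. Given any program that runs forever and maintains one output bit, initially 0, one can compute an integer $e$ such that the last coordinate of $S^t(e,0,\dots,0)$, $t\ge0$, runs through the successive values of the bit. Each value is repeated a finite, positive number of times. We call $e$ a *code* of the program.

To load the input, put $S_{e,t}(c)=c+(1,0,\dots,0)$ for $t<e$, and $S_{e,t}=S$ for $t\ge e$. Let $c^e(0)=0$ and $c^e(t+1)=S_{e,t}(c^e(t))$. Integers $H\ge1$ will be called *levels*. Level $H$ is *active* for $e$ if the last coordinate of $c^e(H)$ is 0.

### 4.2 The tree

Fix an integer $a\ge\max\{r+1,\,4/(1-\kappa)\}$. Then
$$\kappa(2a+5)\le2a-2.\tag{5}$$

The *snake* in $\{0,\dots,H\}^a$ starts at 0. From $y$, it adds $(-1)^{y_{i+1}+\dots+y_a}$ to $y_i$, for the least $i$ for which the result stays in the cube. This is the reflected Gray code, and it visits each point of the cube once.

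Level $H$ has $H$ *rounds* $(H,j)$, $1\le j\le H$. We order the rounds by decreasing $H$. Within a level, $j$ decreases if $H$ is even and increases if $H$ is odd. Consecutive rounds then differ by at most one in each entry, and the last round is $(1,1)$.

Each round $(H,j)$ has the following vertices. We specify the parent of each.

1. $\mathrm{run}(t,c)$, for $0\le t\le H$ and $c\in\{0,\dots,t\}^r$. If $t<H$, the parent is $\mathrm{run}(t+1,S_{e,t}(c))$. If $t=H$, it is $\mathrm{erase}_1(t,c)$ when $c_r=0$, and $\mathrm{erase}_0(t,c)$ otherwise.
2. $\mathrm{erase}_0(t,c)$ and $\mathrm{erase}_1(t,c)$, for $(t,c)\in\{0,\dots,H\}^{r+1}$. If $(t,c)\ne0$, the parent is obtained by lowering every positive entry of $(t,c)$ by one. The parent of $\mathrm{erase}_0(0,0)$ is the exit of the round. The parent of $\mathrm{erase}_1(0,0)$ is $\mathrm{track}_{18}(0)$.
3. $\mathrm{track}_i(y)$, for $1\le i\le18$ and $y\in\{0,\dots,H\}^a$. List these by increasing *section* number $i$, following the snake forwards for odd $i$ and backwards for even $i$. The list begins at $\mathrm{track}_1(0)$, whose parent is the exit, and ends at $\mathrm{track}_{18}(0)$. The parent of each later entry is the preceding one.
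4. One *exit*. Its parent is $\mathrm{run}(0,0)$ of the next round. The exit of round $(1,1)$ is the root $o$.

Following parents always leads to $o$, so this defines a tree $\mathcal T_e$. *Inner* and *outer* will mean towards and away from the root.

The edge from a track vertex to its parent is *long* if $i\equiv3$ or $0\pmod4$. All other edges are *short*. A track vertex is *locked* if $i\equiv0$ or $1\pmod4$. All other vertices are *open*. Going outwards, a track therefore repeats this pattern:

| $i \bmod 4$ | 1 | 2 | 3 | 0 |
|---|---|---|---|---|
| edges | short | short | long | long |
| vertices | locked | open | open | locked |

Record a vertex as a vector $v\in\mathbb N^m$. Its entries are $H,j,t,c,y$, with unused entries zero, then 0–1 entries naming its kind and subscript, and finally an entry equal to 1 if it is locked and 0 if it is open. Here $m$ does not depend on $e$. The parent of $v$ is $v+\delta$ for some $\delta\in\{-1,0,1\}^m$. The vertex set, the parent relation and the edge types are semilinear, jointly in $e$.

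### 4.3 The embedding

Call two lattice points *adjacent* if they differ in exactly one coordinate, by 1 or 2. Put $\ell=1$ for a short edge and $\ell=2$ for a long one.

For each pair $(\delta,\ell)\in\{-1,0,1\}^m\times\{1,2\}$, reserve $m'=3m+1$ new *clock* coordinates and choose two sequences.

- The cycle $q_0=0,q_1,\dots,q_{2m'}=0$ raises these clock coordinates from 0 to $\ell$ one at a time, and then lowers them in the same order. The other clock coordinates stay zero.
- The sequence $u_0=0,u_1,u_2,\dots$ in $\mathbb Z^m$ moves monotonically to $6\delta$ by coordinate steps of length $\ell$, and then stays there. It arrives in at most $6m=2m'-2$ steps.

Replace each vertex $v$ by $(6v,0)$. Replace the edge of type $\ell$ from $v$ to its parent $v+\delta$ by the *wire* through the points
$$(6v+u_{i-1},\,q_i),\quad(6v+u_i,\,q_i),\qquad1\le i<2m',$$
with repetitions removed. Let $\mathcal G_e$ be the set of all these points.

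**Lemma 4.1.** *The adjacency graph of $\mathcal G_e$ is the subdivision of $\mathcal T_e$ formed by the wires. All steps in a wire have the length $\ell$ of the edge that it replaces.*

*Proof.* The second claim holds by construction. For the first, take two listed points that coincide or are adjacent. We show that they are the same listed point or consecutive points of one wire.

Suppose that their clocks agree. If the clock is zero, they are $(6v,0)$ and $(6v',0)$, so $v=v'$. A nonzero clock determines $(\delta,\ell)$ and $i$. The first $m$ coordinates are then $6v+u$ and $6v'+u'$, with $u,u'\in\{u_{i-1},u_i\}$. Hence $6|v-v'|_\infty\le4$, so $v=v'$, as required.

Suppose that their clocks differ. They differ in just one coordinate, so they are consecutive points $q_i,q_{i+1}$ of one cycle. The first $m$ coordinates agree, and can be written as $6v+u=6v'+u'$ with $u\in\{u_{i-1},u_i\}$ and $u'\in\{u_i,u_{i+1}\}$. Here $u_{-1}=0$, and when $i+1=2m'$ we write the point with clock zero as $(6v'+6\delta,0)$. Again $6|v-v'|_\infty\le4$. Thus $v=v'$, and $u=u'=u_i$ by monotonicity. $\square$

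From now on $\mathcal G_e$ denotes this subdivided tree. For $z\in\mathcal G_e$, the *height* $h(z)$ is its first coordinate. Let $\lambda(z)$ be its $m$th coordinate, and call $z$ open if $\lambda(z)=0$ and locked otherwise.

We finally add $k$ coordinates that control the acceptance rate. For $z\in\mathcal G_e$ and $w\in\{0,1,2,3\}^k$, replace the coordinate $\lambda(z)$ by three coordinates, numbered 0, 1, 2. Give the one numbered $\sum_iw_i\bmod3$ the value $\lambda(z)$, set the other two to zero, and append $w$. Denote the resulting point by $(z,w)$, and let $\mathcal X_e\subset\mathbb N^d$ be the set of these points. Since $d-k$ does not depend on $k$, we can fix $k$ so that
$$\beta:=\min\Big\{\frac k{2d}-p_*,\ p_*-\frac1d\Big\}>0.$$

Every step of the construction preserves semilinearity, so $\{(e,x):x\in\mathcal X_e\}$ is semilinear. The targets are
$$\pi_e(x)\propto2^{-x_1}\mathbf 1(x\in\mathcal X_e).\tag{6}$$

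## 5 Undecidability of Ergodicity

### 5.1 Conditions

The proofs use only the four properties below. The letter $C$ denotes constants that may depend on $\kappa$ and $p_*$, but not on $e$. A *junction* is a vertex of $\mathcal G_e$ that meets both a short and a long edge. Let $z_H$ be the exit of the last round of level $H$, so that $z_1=o$ and $h(z_H)=6H$.

**A1.** On functions of $z$, the operator $\mathcal L_\gamma=P_\gamma-I$ has the form (2), with $\mu=2^{-h}$ and with weights $g_\gamma=\gamma$ on long edges and $g_\gamma=1-\gamma$ on short ones. The acceptance probability is at least $p_*+\beta$ at an open vertex, and at most $p_*-\beta$ at a locked vertex of degree two.

Indeed, by Lemma 4.1 the proposals that keep $w$ fixed and stay in $\mathcal X_e$ correspond one to one to the neighbours of $z$. A step in a coordinate of $w$ changes $\sum w_i\bmod3$, so at a locked vertex it leaves $\mathcal X_e$. At an open vertex it is accepted whenever it stays in $\{0,1,2,3\}$, which holds for at least one of the two signs. The two acceptance probabilities are therefore at least $k/(2d)$ and at most $1/d$.

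**A2.** The height is nondecreasing outwards and changes by at most one across an edge. At most $Ct^{a+1}$ vertices have height $t$.

The height changes only on the short wires between levels. Each of the $H$ rounds of level $H$ has at most $CH^a$ vertices, because $a\ge r+1$. In particular, the normalizing constant in (6) lies between $2^{-6}$ and $C$.

**A3.** Each round has eight junctions. The vertices within distance $H^a$ of a junction of level $H$ have degree two and height $6H$, and they are all open or all locked. These neighbourhoods are disjoint and contain no exit. The outer edge is long at an open junction and short at a locked one.

The junctions are the outer ends of sections $2,4,\dots,16$, so this can be read from the table in Section 4.2.

**A4.** If level $H$ is active, all its $8H$ junctions lie on the path from $z_H$ to $z_{H+1}$. The path from any vertex to $o$ contains at most eight junctions of inactive levels.

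A path to the root enters every round after its first at $\mathrm{run}(0,0)$. It then follows the true computation $c^e$, so it uses the track exactly when the level is active.

### 5.2 Main Result

Put $\rho=1/(2a+6)$.

**Theorem 5.1.** *Fix $\kappa\in(0,1)$ and $p_*\in(0,1/2)$. The kernels of Section 2 and the targets (6) have the following properties.*

*(i) For all $e$, $\gamma$, $n$ and $x\in\mathcal X_e$,*
$$\|P^n_\gamma(x,\cdot)-\pi_e\|\le C\,2^{x_1}\exp(-n^\rho).$$

*(ii) If finitely many levels are active, then (S1)–(S4) all hold. Otherwise they all fail.*

*(iii) If all but finitely many levels are active, the ASM algorithm is not ergodic. From every initial point, with positive probability, the first coordinate of $X_n$ is at least $n^\rho$ for all large $n$. This probability is arbitrarily close to one for suitable initial points.*

*(iv) For every $e$, each adaptive algorithm with $|\Gamma_{n+1}-\Gamma_n|\le1/(n+1)$ for all $n$ is ergodic.*

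**Theorem 5.2.** *In the same setting, let $\mathcal E$ be the set of $e$ for which the ASM algorithm with target $\pi_e$ is ergodic.*

*(i) Neither $\mathcal E$ nor its complement is r.e. Moreover, no r.e. subset of $\mathcal E$ contains all the $e$ that satisfy (S1).*

*(ii) For each of (S1)–(S4), the set of $e$ that satisfy it is $\Sigma^0_2$-complete.*

*(iii) There is a point $x^\circ$, common to all the $\mathcal X_e$, with the following property. Start the ASM algorithm at $(x^\circ,1/2)$, and let $N(e)$ be the least $N$ such that $\|\mathbb P(X_n\in\cdot)-\pi_e\|\le1/2$ for all $n\ge N$. On the set of $e$ satisfying (S1), $N(e)$ is finite but is not bounded by any computable function.*

The proofs are given in Section 5.4.

*Remark 5.1.* Consider any sufficient condition for ergodicity that is verified by a finite, mechanically checkable certificate, such as a formula for a drift function together with a formal proof. The instances that it covers form an r.e. subset of $\mathcal E$, so it misses an instance satisfying (S1). By Theorems 3.1, 3.2 and 5.1(i), the set $\mathcal E$ is also the set of $e$ for which the ASM algorithm satisfies containment.

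*Remark 5.2.* By Theorem 5.1(i), the non-adaptive chains started at $x^\circ$ have mixing times bounded uniformly in $e$ and $\gamma$. The undecidability therefore comes from the adaptation. By Theorem 5.1(iv), the restriction $\kappa<1$ cannot be dropped for these targets.

*Remark 5.3.* The targets are artificial, with large dimension and hard constraints. The theorems exclude a general criterion, and leave room for complete criteria in narrower classes, such as log-concave targets.

### 5.3 Examples

Take $\kappa=2/3$ and $p_*=0.234$.

**Example 5.3.** Let a program examine the integers in turn. It sets its bit to 0 for one step whenever it finds a pair of twin primes, and otherwise keeps it at 1 after the initial step. For its code $e$, each of (S1)–(S4) is equivalent to the finiteness of the set of twin primes.

**Example 5.4.** Let a program set its bit to 1, search for a contradiction in the set theory ZFC, and return the bit to 0 permanently if it finds one. If ZFC is consistent, then (S1) holds for its code and the ASM algorithm is ergodic. However, Theorem 5.1 is provable in ZFC, and it shows that either statement implies the consistency of ZFC. By Gödel's second incompleteness theorem, if ZFC is consistent it proves neither.

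### 5.4 Proof of Theorems 5.1 and 5.2

Let $Y_n\in\mathcal G_e$ be the tree component of $X_n$, so that the first coordinate of $X_n$ is $h(Y_n)$. For an edge $b$, let $s(b)$ count the junctions on the path from the inner end of $b$ to $o$, including that end. At a vertex that is not a junction, all edges have the same $s$ and the same $g_\gamma$. At a junction, $s$ is larger by one on the outer edge, and the two values of $g_\gamma$ sum to one.

We need one bound on (3). Take $\mathcal B=\mathcal G_e$, $z_*=o$, $\theta\le3$ and $f=2^{\zeta h}$, where $\zeta\in\{0,1/2\}$. If the outer end of $b$ has height $t$, then (A2) gives $F(b)/\mu(b)\le Ct^{a+1}2^{\zeta t}$. The path from $z$ to $o$ has at most $Ch(z)^{a+2}$ edges. Hence
$$V\le C\,h^{2a+3}\,2^{\zeta h}.\tag{7}$$

**Proof of Theorem 5.1(i).** For $T\ge6$, let $\tilde\pi$ be $\pi_e$ conditioned on $\{x_1\le T\}$, and let $\tilde P$ be the Metropolis kernel for $\tilde\pi$ with the same proposal as $P_\gamma$. Its state space has $N\le CT^{a+2}$ points.

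Join each state $(z,w)$ to $(o,0)$ by walking to the root, which is open, and then lowering $w$ by unit steps. This path has at most $N$ edges, and $\tilde\pi$ is nondecreasing along it. Each of its edges satisfies
$$\tilde\pi(x)\tilde P(x,x')\ge\frac{\tilde\pi(x)\wedge\tilde\pi(x')}{6d}.$$
By the Cauchy–Schwarz inequality along these paths, every function $\varphi$ satisfies
$$\mathrm{Var}_{\tilde\pi}(\varphi)\le\sum_x\tilde\pi(x)\big(\varphi(x)-\varphi(o,0)\big)^2\le6dN^2\,\langle\varphi,(I-\tilde P)\varphi\rangle_{\tilde\pi}.$$
One of the two long steps in $w_1$ is always rejected, so $\tilde P(x,x)\ge1/(6d)$. The absolute spectral gap is therefore at least $1/(6dN^2)$. The standard bound for reversible chains [19] gives
$$\|\tilde P^n(x,\cdot)-\tilde\pi\|\le\pi_e(x)^{-1/2}\exp\big(-n/(6dN^2)\big).$$

The two chains can be coupled until the $P_\gamma$-chain leaves $\{x_1\le T\}$. By stationarity, this happens by time $n$ with probability at most $(n+1)\pi_e(x_1>T)/\pi_e(x)$. Also $\|\tilde\pi-\pi_e\|=\pi_e(x_1>T)\le C2^{-T/2}$. Thus
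$$\|P_\gamma^n(x,\cdot)-\pi_e\|\le C2^{x_1}\Big[(n+1)2^{-T/2}+\exp\big(-n/(CT^{2a+4})\big)\Big].$$
This is also true, trivially, when $x_1>T$. Take $T=6\vee n^{1/(2a+5)}$. $\square$

**Proof of Theorem 5.1(ii).** *Suppose that finitely many levels are active.* Then $s$ is bounded, by (A4). Use (3) with $\mathcal B=\mathcal G_e$, $z_*=o$, $\theta=2^{-s}$ and $f=2^{\zeta h}$, and call the result $V^{(\zeta)}$. Any two values of $g_\gamma$ have ratio at most 2, so (4) holds for every $\gamma$. Lemma 3.3 gives a constant $c_e>0$ such that
$$\mathcal L_\gamma V^{(\zeta)}\le-c_e2^{\zeta h}\quad\text{off }o,\text{ for all }\gamma.$$
By (7), the function $V=1+V^{(1/2)}$ is $\pi_e$-integrable, and $V^\alpha2^{-h/2}$ is bounded for each $\alpha<1$. This proves (S1), with $K=\{o\}\times\{0,1,2,3\}^k$, and hence (S2).

For (S3) we use the last-visit argument of [3] and [5, Theorem 5.7]. By (7), suitable multiples $U_1$ of $V^{(0)}$ and $U_2$ of $V^{(1/2)}$ satisfy $\mathcal L_\gamma U_1\le-1$ and $\mathcal L_\gamma U_2\le-U_1$ off $o$.

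For any adaptive algorithm, let $\tau_n=\min\{i\ge0:Y_{n+i}=o\}$. Optional stopping gives $\mathbb E[\tau_n\mid\mathcal F_n]\le U_1(Y_n)$. Since $\tau_n^2\le2\sum_{i<\tau_n}\tau_{n+i}$, it also gives
$$\mathbb E[\tau_n^2\mid\mathcal F_n]\le2\,\mathbb E\Big[\sum_{i<\tau_n}U_1(Y_{n+i})\,\Big|\,\mathcal F_n\Big]\le2U_2(Y_n).$$
Suppose that $\mathrm{dist}(Y_n,o)>R$. Either $\tau_0>R$, or the last visit to $o$ occurred at a time $i<n-R$, in which case $\tau_{i+1}\ge n-i$. Therefore
$$\sup_n\mathbb P\big(\mathrm{dist}(Y_n,o)>R\big)\le\frac{2U_2(Y_0)}{R^2}+2\max_{u\sim o}U_2(u)\sum_{j>R}j^{-2}.$$
So $(X_n)$ is tight. Containment follows from part (i), which proves (S3) and (S4).

*Suppose that infinitely many levels are active.* Within distance $H^a$ of a junction $J$ of level $H$, put
$$\gamma^*(z)=\frac12\pm\frac16\Big(1-\frac{\mathrm{dist}(z,J)}{H^a}\Big),$$
with the plus sign if $J$ is open and the minus sign if it is locked. Put $\gamma^*=1/2$ elsewhere. Use the rule $\Gamma_n=\gamma^*(Y_n)$ for $n\ge1$. Then $(X_n)_{n\ge1}$ and $(Y_n)_{n\ge1}$ are irreducible Markov chains.

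At a junction the outer edge now has twice the weight of the inner edge. Hence
$$\nu(z)=2^{s(b)}\mu(z)/g_{\gamma^*(z)}(b)$$
does not depend on the choice of the edge $b$ at $z$. The product of $\nu(z)$ with the probability of moving from $z$ to a neighbour $u$ is $2^{s(zu)}\mu(zu)/(2d)$. This is symmetric, so $\nu$ is an invariant measure for $Y$.

For active $H$, (A4) gives $\nu(z_{H+1})\ge2^{8H-6(H+1)}$. Thus $\nu$ is infinite and $Y$ is not positive recurrent. It follows that $h(Y_n)\to\infty$ in probability, so the algorithm is not ergodic.

On the other hand, $D_n\le|\Gamma_{n+1}-\Gamma_n|\le1/h(Y_n)$ for $n\ge1$, so the adaptation is diminishing. Hence (S4) and (S3) fail. If (S2) held, Foster's criterion [21] would make $X$ positive recurrent. So (S2) and (S1) fail too. $\square$

The next proposition shows that the acceptance-rate rule finds the outward bias by itself.

**Proposition 5.5.** *There is $H_0\ge2$, independent of $e$, with the following property. Let $H\ge H_0$, let levels $H-1$ and $H$ be active, and let $n\le H^{2a+5}$. For the ASM algorithm, on the event $\{Y_n=z_H\}$,*
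$$\mathbb P\big(Y\text{ reaches }z_{H+1}\text{ within }H^{2a+4}\text{ more steps without visiting }z_{H-1}\mid\mathcal F_n\big)\ge1-CH^{-2}.$$

*Proof.* All probabilities are conditional on $\mathcal F_n$. Let $\mathcal B$ consist of $z_{H-1}$ and its descendants, with the strict descendants of $z_{H+1}$ removed. Then $|\mathcal B|\le CH^{a+1}$, and $\mu$ varies on $\mathcal B$ by a factor of at most $2^{12}$. By (A4), every junction of $\mathcal B$ lies on the path from $z_{H-1}$ to $z_{H+1}$.

Call a time $t$ *bad* if $Y_t$ is a junction whose outer edge has weight $g_{\Gamma_t}<3/5$. Let $\sigma$ be the first time $t\ge n$ that is bad or has $Y_t\in\{z_{H-1},z_{H+1}\}$. Put $n'=n+H^{2a+4}$. It suffices to bound the probabilities of three events: $\sigma>n'$; $Y_\sigma=z_{H-1}$; and $\sigma\le n'$ with $\sigma$ bad.

*Step 1: the duration.* Use (3) on $\mathcal B$ with $z_*=z_{H+1}$ and $\theta=f=1$. Then $V\le2^{12}|\mathcal B|^2$. At times in $[n,\sigma)$, condition (4) holds at the current vertex for the current parameter. Lemma 3.3 and optional stopping give $\mathbb E(\sigma-n)\le CH^{2a+2}$. Hence $\mathbb P(\sigma>n')\le CH^{-2}$.

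*Step 2: falling back.* Use (3) with the same $\mathcal B$ and $z_*$, but with $f=\mathbf 1_{\{z_{H-1}\}}$ and $\theta=(2/3)^s$. Condition (4) again holds before $\sigma$, because $2/5=(3/5)(2/3)$. So $V(Y_{t\wedge\sigma})$, $t\ge n$, is a nonnegative supermartingale. There are $8(H-1)$ junctions between $z_{H-1}$ and $z_H$, and therefore
$$\mathbb P(Y_\sigma=z_{H-1})\le\frac{V(z_H)}{V(z_{H-1})}\le2^{12}\,|\mathcal B|\,(2/3)^{8(H-1)}\le CH^{-2}.$$

*Step 3: junctions are approached slowly.* Put $R=(H-1)^a$ and $W=H^{2a-1}$. Let $E_1$ be the event that, at some time in $[n,n']$, the process $Y$ is at distance $R-1$ from a junction $J$ of $\mathcal B$, and then hits $J$ within $2W$ steps without first being at distance $R$.

By (A3), the distance to $J$, stopped at 0 or $R$, is a martingale with increments bounded by one, whatever the parameter does. Azuma's inequality and a union bound over the starting time give
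$$\mathbb P(E_1)\le(H^{2a+4}+1)\exp\Big(-\frac{(R-1)^2}{4W}\Big)\le CH^{-2}.$$

*Step 4: the noise in (1).* Put $\xi_{i+1}=A_{i+1}-\mathbb E[A_{i+1}\mid\mathcal F_i]$. Let $E_2$ be the event that
$$\Big|\sum_{i=l}^{t-1}\eta_i\xi_{i+1}\Big|>\frac1{15}+\frac\beta2\sum_{i=l}^{t-1}\eta_i\quad\text{for some }t>l\ge n+W.$$
Fix $l$ and put $\chi=4\beta/\eta_l$. For $i\ge l$, Hoeffding's lemma gives
$$\mathbb E[\exp(\pm\chi\eta_i\xi_{i+1})\mid\mathcal F_i]\le\exp(\chi^2\eta_i^2/8)\le\exp(\chi\beta\eta_i/2).$$
The maximal inequality for nonnegative supermartingales, summed over $l$, yields
$$\mathbb P(E_2)\le\sum_{l\ge W}2\exp\big(-4\beta(l+1)^\kappa/15\big)\le CH^{-2}.$$

*Step 5: outside $E_1\cup E_2$, a time $\sigma\le n'$ is not bad.* Suppose that $Y_\sigma=J$ is a junction. The starting vertex $z_H$ is at distance greater than $R$ from $J$. Consider the last time before $\sigma$ at which the distance equals $R$. Since $E_1$ does not occur, this time is earlier than $\sigma-2W$. So $Y$ stays within distance $R$ of $J$ throughout $[\sigma-W,\sigma]$, and $\sigma-W\ge n+W$.

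Assume that $J$ is open. By (A1), (A3) and (1), for $\sigma-W\le i<\sigma$,
$$\Gamma_{i+1}<2/3\quad\Longrightarrow\quad\Gamma_{i+1}\ge\Gamma_i+\eta_i(\beta+\xi_{i+1}).\tag{8}$$
For these $i$, (5) gives $\eta_i\ge(3H^{2a+5})^{-\kappa}\ge H^{2-2a}/3$, so their gains sum to at least $H/3$.

If $\Gamma$ stayed below $2/3$ on $[\sigma-W,\sigma]$, summing (8) outside $E_2$ would give
$$\Gamma_\sigma\ge\frac13-\frac1{15}+\frac{\beta H}6,$$
which is impossible when $H_0$ is large. So $\Gamma$ equals $2/3$ at some time in this interval. Summing (8) from the last such time gives $\Gamma_\sigma\ge2/3-1/15=3/5$. The outer edge at $J$ is long, so $\sigma$ is not bad.

If $J$ is locked, the same argument applies to $1-\Gamma$, with $-\xi$ in place of $\xi$, and gives $1-\Gamma_\sigma\ge3/5$. The outer edge is now short, so again $\sigma$ is not bad. $\square$

**Proof of Theorem 5.1(iii).** Choose $H_1\ge H_0$ so that all levels from $H_1-1$ onwards are active. Suppose that $Y$ is at $z_{H_1}$ at some time not exceeding $H_1^{2a+5}$. Since $H^{2a+5}+H^{2a+4}\le(H+1)^{2a+5}$, Proposition 5.5 can be applied at the successive arrival times at $z_H$, $H\ge H_1$. All these passages succeed with probability at least $1-C/H_1$.

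On this event, at each time $n$ during the passage from $z_H$ to $z_{H+1}$ we have $n\le(H+1)^{2a+5}$. Hence
$$h(Y_n)\ge6(H-1)\ge H+1\ge n^\rho.\tag{9}$$

Starting at $z_{H_1}$ with $H_1$ large makes the probability of escape as close to one as we wish. From any other fixed initial point, the distance to $z_{H_1}$ is at most $CH_1^{a+2}\le H_1^{2a+5}$ for large $H_1$. Each step of the direct path has conditional probability at least $1/(12d)$. So the probability of escape is positive. Then $(X_n)$ is not tight, and the algorithm is not ergodic. $\square$

**Proof of Theorem 5.1(iv).** Let $V_\gamma$ be the function (3) with $\mathcal B=\mathcal G_e$, $z_*=o$, $f=2^{h/2}$ and $\theta=1/g_\gamma$. Lemma 3.3, (7) and the definition give
$$P_\gamma V_\gamma\le V_\gamma+C,\qquad V_{\gamma'}\le(1+3|\gamma-\gamma'|)V_\gamma,\qquad2^{h/2}\le V_\gamma+8.$$
Thus $v_n=\mathbb EV_{\Gamma_n}(Y_n)$ satisfies $v_{n+1}\le(1+3/(n+1))(v_n+C)$, so $v_n=O(n^4)$. By Markov's inequality, $\mathbb P(2^{h(Y_n)}>n^{10})=O(1/n)$.

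For large $N$, put $j=\lceil(\log N)^{2/\rho}\rceil$ and $n=N-j$. Freezing the parameter at time $n$ changes each of the next $j$ kernels by at most $j/n$ in total variation. With part (i), this gives
$$\|\mathbb P(X_N\in\cdot)-\pi_e\|\le j^2/n+O(1/n)+Cn^{10}\exp(-j^\rho)\longrightarrow0.\qquad\square$$

**Proof of Theorem 5.2.** (i) Given a Turing machine $\mathsf M$, compute codes $e'$ and $e''$ of two programs that simulate it.

The first program sets its bit to 1, and returns it to 0 permanently when $\mathsf M$ halts. By Theorem 5.1, $e'$ satisfies (S1) and lies in $\mathcal E$ if $\mathsf M$ never halts, while $e'\notin\mathcal E$ if $\mathsf M$ halts. An r.e. subset of $\mathcal E$ containing all the instances of (S1) would therefore let us list the machines that never halt. So no such subset exists. In particular $\mathcal E$, which contains all those instances by Theorem 5.1(ii), is not r.e.

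The second program keeps its bit at 0 until $\mathsf M$ halts, and at 1 afterwards. Then $e''\notin\mathcal E$ exactly when $\mathsf M$ never halts. So the complement of $\mathcal E$ is not r.e.

(ii) By Theorem 5.1(ii), each of the four sets equals the set of $e$ with finitely many active levels, which is $\Sigma^0_2$. Given a program that lists integers, form another that sets its bit to 0 for one step whenever a new integer appears, and otherwise keeps it at 1 after the initial step. Its code has finitely many active levels exactly when the list is finite. This proves completeness.

(iii) Fix $H_1\ge H_0$ so large that the failure bounds in Proposition 5.5 sum to at most $1/4$ over $H\ge H_1$. The point $x^\circ=(z_{H_1},0)$ does not depend on $e$. Under (S1), $N(e)$ is finite by Theorem 5.1(ii).

Suppose that $\mathsf M$ halts after $T\ge2H_1$ steps. Then $e''$ satisfies (S1), and its levels $1,\dots,T$ are active. With probability at least $3/4$, the passages from $z_H$ to $z_{H+1}$ succeed for all $H_1\le H\le T$. By (A2), the process cannot reach $z_{T+1}$ by time $T$. So (9) applies at $n=T$, and
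$$\|\mathbb P(X_T\in\cdot)-\pi_{e''}\|\ge\frac34-\pi_{e''}(x_1\ge T^\rho)\ge\frac34-C2^{-T^\rho/2}.$$
Hence $N(e'')>T$ whenever $T$ exceeds a fixed constant. A computable bound on $N$ would bound the running time of every halting machine, and so would decide the halting problem. $\square$
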